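# Sequential Kernelized Independence Testing without Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential kernelized independence test (SKIT) of Podkopaev, Blöbaum, Kasiviswanathan and Ramdas bets against independence, with stakes chosen by the online Newton step (ONS). Their main theorem says that the test has level $\alpha$, even under drift, and that under dependence its wealth grows at an explicit exponential rate. The known proof combines the logarithmic regret bound for ONS, a concentration inequality for the Hilbert–Schmidt independence criterion, and the strong law for U-statistics. We give a short, self-contained proof that uses none of these. An elementary deterministic inequality shows that the ONS stakes converge, and the growth rate then follows from the strong law of large numbers. The test, the assumptions and the constants are unchanged, and the same argument identifies the exact growth rate.

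## 1 Introduction

A betting test rejects the null hypothesis once a gambler, playing a game that is fair under the null, has multiplied the initial capital by $1/\alpha$. Validity of such a test is usually immediate. The work lies in showing that the gambler gets rich under the alternative. For SKIT [12], the gambler must learn two things at once: a *witness function* that exposes the dependence, and the *fraction* of wealth to stake. We show that both converge for elementary reasons.

**Problem Setup.** Independent observations $Z_t=(X_t,Y_t)\in\mathcal X\times\mathcal Y$, $t\ge1$, arrive in sequence. The hypotheses are
$$
\begin{aligned}
H_0:&\quad Z_t\sim P_X^{(t)}\times P_Y^{(t)},\ \text{ where for each } t,\ \ P_X^{(t+1)}=P_X^{(t)}\ \text{ or }\ P_Y^{(t+1)}=P_Y^{(t)},\\
H_1:&\quad Z_t\overset{\text{iid}}{\sim}P_{XY},\ \text{ where } P_{XY}\ne P_X\times P_Y .
\end{aligned}
$$
Here $H_0$ covers both the i.i.d. null of [12] and its drifting null, in which at most one marginal changes at a time.

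**Our Contributions.** We reprove the main result of [12] (Theorem 2 in the arXiv version) in full. The proof is simpler in two places.

**(i) No Regret Analysis.** The original proof imports the regret bound for ONS [3, 4]. That bound rests on a curvature inequality for exp-concave losses, a quadratic potential, and a logarithmic estimate for a sum of normalized squared gradients. We replace it with one linear recursion (Lemma 3), which bounds the error of the betting fraction by partial sums of a centered score. The fraction therefore converges to the best constant bet in $[0,1/2]$.

**(ii) No Concentration Inequality or U-statistics.** The original proof treats the norm of the empirical cross-covariance by a concentration inequality, and its direction by a U-statistic expansion. We use only that the witness is a continuous function of three sample means.

**Related Work.** SKIT builds on the two-sample tests of Shekhar and Ramdas [13] and on the Hilbert–Schmidt independence criterion (HSIC) of Gretton et al. [2]. ONS is due to Hazan et al. [4], and its betting form to Cutkosky and Orabona [3]. The power analyses of ONS-based tests that we know, including the later works [11, 17], go through the regret bound.

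Other betting rules have been analyzed more directly. Martinez-Taboada and Ramdas [8] bound the growth rate for fractions that are explicit ratios of empirical moments. Xu et al. [16] design a leave-one-out rule and prove that it converges to the Kelly bet [5]. Neither result concerns ONS. Waudby-Smith et al. [15] derive exact growth rates from regret bounds when the payoffs are i.i.d., and they point out that ONS confines SKIT to bets in $[0,1/2]$. The limit found below is the one their work suggests. Almost sure convergence of related stochastic Newton methods is studied, for example, in [1].

From [12] we keep the validity argument, the comparison of plug-in and oracle payoffs by Cesàro averaging, and the closing use of $\log(1+x)\ge x-x^2$. The strong law in Hilbert space is due to Mourier [9], and applying it to mean embeddings is standard. The ingredient we believe to be new is Lemma 3. It weights the error by the same factor as the potential in [4], but without squaring the error. It then sums from the last crossing, a device from queueing theory [6, 7].

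## 2 Sequential Kernel Independence Test

We first recall the test. Round $t$ uses the two observations $Z_{2t-1},Z_{2t}$, and $\mathcal F_t$ is the $\sigma$-field generated by $Z_1,\dots,Z_{2t}$. Given payoffs $f_t$ and betting fractions $\lambda_t$, the wealth and the rejection time are
$$
\mathcal K_t=\prod_{i=1}^t(1+\lambda_if_i),\qquad \tau=\inf\{t\ge1:\mathcal K_t\ge1/\alpha\},
$$
where $\alpha\in(0,1)$ and $\mathcal K_0=1$. The wealth is defined for all $t$, including $t>\tau$.

**HSIC-based Payoffs.** Let $k$ and $l$ be measurable kernels on $\mathcal X$ and $\mathcal Y$. Let $\mathcal G$ and $\mathcal H$ be their reproducing kernel Hilbert spaces, assumed separable, with feature maps $\varphi$ and $\psi$.

**Assumption 1.**

- (A1) Both $k$ and $l$ take values in $[0,1]$.
- (A2) The kernel $k\otimes l$ is characteristic: the map $P\mapsto\mathbb E_P[\varphi(X)\otimes\psi(Y)]$ is injective on distributions on $\mathcal X\times\mathcal Y$.

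Under $H_1$, put
$$
C=\mathbb E[\varphi(X)\otimes\psi(Y)]-\mathbb E[\varphi(X)]\otimes\mathbb E[\psi(Y)]\in\mathcal G\otimes\mathcal H .
$$
The two terms are the embeddings of $P_{XY}$ and $P_X\times P_Y$, so $C\neq0$ by (A2). By definition $\mathrm{HSIC}=\|C\|^2$, and the oracle witness is $g^\star=C/\|C\|$.

Under either hypothesis, define $\hat C_t$ by replacing the three expectations in $C$ with averages over $Z_1,\dots,Z_{2(t-1)}$. The plug-in witness is $\hat g_t=\hat C_t/\|\hat C_t\|$, with $\hat g_t=0$ if $t=1$ or $\hat C_t=0$. The payoff in round $t$ is
$$
f_t=\tfrac12\big[\hat g_t(X_{2t-1},Y_{2t-1})+\hat g_t(X_{2t},Y_{2t})-\hat g_t(X_{2t-1},Y_{2t})-\hat g_t(X_{2t},Y_{2t-1})\big].
$$
The oracle payoff $f_t^\star$ is the same expression with $g^\star$ in place of $\hat g_t$. By the reproducing property,
$$
f_t=\langle\hat g_t,D_t\rangle,\quad f_t^\star=\langle g^\star,D_t\rangle,\quad
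D_t:=\tfrac12\big(\varphi(X_{2t})-\varphi(X_{2t-1})\big)\otimes\big(\psi(Y_{2t})-\psi(Y_{2t-1})\big).\tag{1}
$$
By (A1), $\|\varphi(x)-\varphi(x')\|^2=k(x,x)+k(x',x')-2k(x,x')\le2$, and likewise for $\psi$. Hence $\|D_t\|\le1$, and all payoffs lie in $[-1,1]$.

**ONS Betting Fractions.** Start from $\lambda_1=0$ and $a_0=1$, and set
$$
z_t=\frac{f_t}{1+\lambda_tf_t},\qquad a_t=a_{t-1}+z_t^2,\qquad
\lambda_{t+1}=\frac12\wedge\Big(0\vee\Big(\lambda_t+\eta\,\frac{z_t}{a_t}\Big)\Big),\tag{2}
$$
where $\eta=2/(2-\log3)\approx2.22$. About this constant we use only that $\eta\ge2$.

Under $H_1$, write
$$
m=\mathbb E[f_1^\star],\qquad v=\mathbb E[(f_1^\star)^2],\qquad S(\lambda)=\mathbb E[\log(1+\lambda f_1^\star)],
$$
and let $\lambda^\star$ maximize the continuous function $S$ over $[0,1/2]$. The following theorem is proved in Appendix A.

**Theorem 1.** *Under Assumption 1, SKIT has the following properties.*

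1. *Under $H_0$, $\ \mathbb P(\tau<\infty)\le\alpha$.*
2. *Under $H_1$, we have $m=\sqrt{\mathrm{HSIC}}>0$. Almost surely, $\lambda_t\to\lambda^\star$ and*
$$
\lim_{t\to\infty}\frac{\log\mathcal K_t}{t}=S(\lambda^\star)\ \ge\ \frac m4\Big(\frac mv\wedge1\Big).\tag{3}
$$
*In particular, $\mathcal K_t\to\infty$ almost surely, and $\mathbb P(\tau<\infty)=1$.*

Theorem 2 of [12] consists of part 1, the last sentence of part 2, and the lower bound in (3) for the limit inferior.

The mechanism behind $\lambda_t\to\lambda^\star$ is as follows. Before clipping, round $t$ changes the weighted error $a_{t-1}(\lambda_t-\lambda^\star)$ by $(\lambda_t-\lambda^\star)z_t^2+\eta z_t$. The first term pushes it away from zero. However, $z_t$ is the score $f_t/(1+\lambda f_t)$ evaluated at $\lambda_t$, and it differs from the score at $\lambda^\star$ by a restoring term of size at least $|\lambda_t-\lambda^\star|z_t^2/2$. Since $\eta\ge2$, the restoring term absorbs the push. What remains is the score at $\lambda^\star$, which has no outward drift in the long run because $\lambda^\star$ is optimal. So the weighted error is $o(t)$, while the weight $a_t$ grows linearly.

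**Remark 1 (Oracle Rate).** Proposition 1 of [12] compares SKIT with an oracle that knows $g^\star$ and the best constant fraction in $[-1/2,1/2]$. It shows that the lower bound in (3) matches the oracle rate up to a constant factor. Since $S(\lambda)\le\lambda m\le0$ for $\lambda\le0$, the oracle rate equals $S(\lambda^\star)$. Thus SKIT attains it exactly.

**Remark 2 (Distribution Drift).** The restriction on drift in $H_0$ is a standing assumption of [12, Section 1], and it cannot simply be dropped. Take Gaussian kernels and $X_t=Y_t=t\bmod2$, so that each $Z_t$ has a product law. Then $D_t$ is a constant $D\neq0$, and for $t\ge2$ we have $\hat C_t=D/2$ and $f_t=\|D\|$. The fractions are nondecreasing, and they are positive from round 3 on, so the test rejects.

## 3 Conclusion

SKIT grows at the oracle rate because its witness and its betting fraction converge to those of the oracle. Proving this takes only the strong law for bounded variables and one pathwise inequality. Regret bounds remain useful for finite-time wealth guarantees on arbitrary sequences, but the main theorem of [12] does not need them.

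## References

[1] C. Boyer and A. Godichon-Baggioni. On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. arXiv:2011.09706, 2020.

[2] A. Gretton, O. Bousquet, A. Smola and B. Schölkopf. Measuring statistical dependence with Hilbert–Schmidt norms. *Algorithmic Learning Theory*, 2005.

[3] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018. arXiv:1802.06293.

[4] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.

[5] J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal* 35, 1956.

[6] D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48, 1952.

[7] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 1962.

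[8] D. Martinez-Taboada and A. Ramdas. Sequential kernelized Stein discrepancy. arXiv:2409.17505, 2024.

[9] E. Mourier. Éléments aléatoires dans un espace de Banach. *Ann. Inst. H. Poincaré* 13, 1953.

[10] A. Rajchman. Zaostrzone prawo wielkich liczb. *Mathesis Polska* 6, 1932.

[11] A. Podkopaev and A. Ramdas. Sequential predictive two-sample and independence testing. *NeurIPS*, 2023. arXiv:2305.00143.

[12] A. Podkopaev, P. Blöbaum, S. P. Kasiviswanathan and A. Ramdas. Sequential kernelized independence testing. *ICML*, 2023. arXiv:2212.07383.

[13] S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. arXiv:2112.09162, 2021.

[14] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[15] I. Waudby-Smith, R. Sandoval and M. I. Jordan. Universal log-optimality for general classes of e-processes and sequential hypothesis tests. arXiv:2504.02818, 2025.

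[16] N. Xu, F. Liu and D. J. Sutherland. Bet imaginatively, not historically in independent-data sequential testing. arXiv:2611.15456, 2026.

[17] J. Zhao. From approachability residuals to anytime-valid evidence: the online convex geometry of testing by betting. arXiv:2608.09450, 2026.

---

## Appendix A: Proofs

Section A.1 records two classical facts. Section A.2 contains the one supporting lemma and the proof of Theorem 1.

### A.1 Auxiliary Results

**Ville's inequality** [14]. *If $(M_t)_{t\ge0}$ is a nonnegative martingale with $M_0=1$, then $\mathbb P(\exists t:M_t\ge1/\alpha)\le\alpha$.*

The second fact is the strong law for bounded variables. For completeness we include its usual proof along the squares [10].

**Lemma 2 (Strong law).** *Let $\xi_1,\xi_2,\dots$ be bounded i.i.d. random elements of a separable Hilbert space. If $\xi_t'-\xi_t\to0$ almost surely, then $\frac1n\sum_{t\le n}\xi'_t\to\mathbb E\xi_1$ almost surely.*

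*Proof.* Averages of a sequence tending to zero also tend to zero, so we may take $\xi'_t=\xi_t$. After centering and scaling, $\mathbb E\xi_1=0$ and $\|\xi_1\|\le1$. The partial sums $T_n$ then satisfy $\mathbb E\|T_n\|^2\le n$. Hence $\mathbb E\sum_j\|T_{j^2}/j^2\|^2<\infty$, and so $T_{j^2}/j^2\to0$ almost surely. For $j^2\le n<(j+1)^2$ we have $\|T_n\|/n\le(\|T_{j^2}\|+2j)/j^2\to0$. ∎

### A.2 Proofs for Section 2

#### A.2.1 Supporting Lemma

The next lemma is deterministic. We will apply it with $u=\lambda^\star$ and $b=S'(\lambda^\star)$.

**Lemma 3.** *Run (2) on any sequence $f_1,f_2,\ldots\in[-1,1]$. Let $u\in[0,1/2]$ and $b\in\mathbb R$ satisfy $b(\lambda-u)\le0$ for all $\lambda\in[0,1/2]$. Put*
$$
w_i=\frac{f_i}{1+uf_i},\qquad R_t=\sum_{i=1}^t(w_i-b),\qquad R_0=0 .
$$
*Then for every $t\ge1$,*
$$
a_t\,|\lambda_{t+1}-u|\le2\eta\Big(1+\max_{0\le s\le t}|R_s|\Big).
$$

*Proof.* Fix $t$ with $\lambda_{t+1}\ne u$. Let $\sigma$ be the sign of $\lambda_{t+1}-u$, so that $\sigma b\le0$. Put $d_i=\sigma(\lambda_i-u)$ and $e_i=a_id_{i+1}$. The quantity to be bounded is $e_t>0$.

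Clipping to $[0,1/2]$ can only move a point toward $u$, and never past it. So whenever $i\ge1$ and $e_i>0$,
$$
e_i\le a_i\Big(d_i+\eta\sigma\frac{z_i}{a_i}\Big)=e_{i-1}+d_iz_i^2+\eta\sigma z_i.\tag{4}
$$

Let $s\ge0$ be the smallest index such that $e_s,\dots,e_t$ are all positive. Then $e_s\le2\eta$. Indeed, if $s=0$, then $e_s\le1/2$. If $s\ge1$, then $e_{s-1}\le0$ and $d_s\le0$, so (4) gives $e_s\le\eta|z_s|\le2\eta$.

For $s<i\le t$ we have $d_i>0$, and subtracting the two fractions gives
$$
\sigma(w_i-z_i)=d_iz_i^2\cdot\frac{1+\lambda_if_i}{1+uf_i}\ \ge\ \frac{d_iz_i^2}{2}\ \ge\ \frac{d_iz_i^2}{\eta}.\tag{5}
$$
The ratio is at least $1/2$ because its numerator and denominator both lie in $[1/2,1]$ if $f_i\le0$, and both lie in $[1,3/2]$ otherwise.

Combining (4), (5) and $\sigma b\le0$, we get
$$
e_i\le e_{i-1}+\eta\sigma w_i\le e_{i-1}+\eta\sigma(w_i-b),\qquad s<i\le t .
$$
Summing yields $e_t\le2\eta+\eta\sigma(R_t-R_s)$, which proves the claim. ∎

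#### A.2.2 Main Result

*Proof of Theorem 1.*

**Part 1.** Under $H_0$, the two tensor factors of $D_t$ in (1) are independent, and at least one has mean zero. Hence $\mathbb ED_t=0$. The element $D_t$ is independent of $\mathcal F_{t-1}$, while $\hat g_t$ and $\lambda_t$ are $\mathcal F_{t-1}$-measurable. Therefore
$$
\mathbb E[\lambda_tf_t\mid\mathcal F_{t-1}]=\lambda_t\langle\hat g_t,\mathbb ED_t\rangle=0 .
$$
Since $|\lambda_tf_t|\le1/2$, the wealth is a positive martingale starting at 1, and Ville's inequality gives the claim.

**Part 2.** Under $H_1$, the $D_t$ are i.i.d., and expanding (1) gives $\mathbb ED_t=C$. So the $f^\star_t$ are i.i.d., with $m=\|C\|>0$ and $v\ge m^2>0$. All limits below hold almost surely.

*The payoffs.* By Lemma 2, the three averages that define $\hat C_t$ converge in norm to their expectations. The tensor product is continuous, so $\hat C_t\to C$. Since $C\neq0$, it follows that $\hat g_t\to g^\star$, and
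$$
|f_t-f_t^\star|\le\|\hat g_t-g^\star\|\to0.\tag{6}
$$

*The fractions.* The functions $x^2$, $x/(1+\lambda x)$ and $\log(1+\lambda x)$ are bounded and uniformly continuous in $(\lambda,x)\in[0,1/2]\times[-1,1]$. In particular, $S$ may be differentiated under the expectation. Take
$$
u=\lambda^\star,\qquad b=S'(\lambda^\star)=\mathbb E\Big[\frac{f_1^\star}{1+\lambda^\star f_1^\star}\Big].
$$
The hypothesis $b(\lambda-u)\le0$ of Lemma 3 is the first-order condition for a maximum on $[0,1/2]$. By (6) and Lemma 2,
$$
\frac{R_t}{t}\to0,\qquad \frac{a_t}{t}\ge\frac1{4t}\sum_{i=1}^tf_i^2\to\frac v4>0 .
$$
The first limit implies $\max_{s\le t}|R_s|=o(t)$. Lemma 3 now gives $\lambda_t\to\lambda^\star$.

*The wealth.* Together with (6), this shows that $\log(1+\lambda_tf_t)-\log(1+\lambda^\star f_t^\star)\to0$. By Lemma 2,
$$
\frac{\log\mathcal K_t}{t}=\frac1t\sum_{i=1}^t\log(1+\lambda_if_i)\to S(\lambda^\star).
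$$

Finally, $\log(1+x)\ge x-x^2$ for $x\ge-1/2$: the difference vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-1/2$. Choose $\lambda=\frac12\big(\frac mv\wedge1\big)\in(0,1/2]$, so that $\lambda v\le m/2$. Then
$$
S(\lambda^\star)\ge S(\lambda)\ge\lambda m-\lambda^2v\ge\frac{\lambda m}{2}=\frac m4\Big(\frac mv\wedge1\Big)>0 .
$$
This proves (3). Hence $\mathcal K_t\to\infty$ and $\tau<\infty$ almost surely. ∎
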